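# How much can the copula matter? Sharp bounds for win statistics with hierarchical endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Win statistics depend on the joint distribution of the components of a hierarchical endpoint, whereas trials are usually planned and interpreted through the separate component curves. We determine how far apart these two descriptions can be. With $Q$ time-to-event components, a treatment that improves no component at any time can have a win ratio of $Q$, and no more. If it improves none of the nested time-to-first-event composites, the maximum is $2,\ 11/5,\ 29/13,\dots$ for $Q=2,3,4,\dots$, increasing to $\sqrt5$. These values are attained by arms that agree in every component curve, composite curve and state occupation probability. With ordinal components or equivalence margins, the supremum without improvement of any component is $2^Q-1$. If every $k$ components have the same joint distribution in both arms and $k=o(\sqrt Q)$, the supremum is asymptotic to $Q/k^2$ for time-to-event components and is $\exp\{\Theta(Q/k^2)\}$ in general. We also give closed-form sharp intervals for win statistics from the curves that trials report, and show that conditional tie weighting with correct marginal models can be wrong by a factor approaching two.

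## 1 Introduction

A hierarchical composite endpoint ranks the outcomes of a trial by clinical importance. Each treated patient is compared with each control patient on the most important outcome, and the comparison moves down the list while the pair remains tied (Finkelstein and Schoenfeld, 1999; Buyse, 2010; Pocock et al., 2012). Fixing a restriction time frees the win and loss probabilities from the censoring distribution (Oakes, 2016; Mao, 2024). They still depend on the association between components, because an outcome counts only among pairs tied on everything above it.

Our work is motivated by the conditional tie weighting estimator of Fang and Li (2026a). When censoring prevents a tie from being confirmed, that estimator substitutes a probability computed from marginal survival models and a copula. The choice among four copula families had little effect in their simulations, and they recommended sensitivity analysis over dependence structures. This raises a question about the estimand itself: how much of a win ratio can be due to the copula alone? The answer determines what can be computed from published curves, and when a win ratio is evidence that some component has improved.

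An example shows what is at stake. In both arms, every patient is hospitalized at a uniformly distributed time in the first year, and one third die during the second year, with the same distribution of death times. Under treatment, those who die are the third hospitalized first. Under control, they are the third hospitalized last. The curves for death, hospitalization and the first event coincide between arms. Yet the two-year win ratio, with death prioritized, is exactly 2. We show that no two-component example can do better.

That dependence affects win statistics is well known (Buyse, 2010; Verbeeck et al., 2019). Oakes (2016) related the win ratio to a common hazard ratio in bivariate Lehmann models, and Mao (2019) identified joint stochastic orderings against which the win ratio test is consistent. Design formulas and some estimators start from marginal distributions and a working dependence assumption (Barnhart et al., 2025; Li, Lei and Dong, 2026). Doubly robust estimation protects against an incorrect outcome model when patient-level data are available (Fang and Li, 2026b). Li, Fan and Yang (2026) study worst cases over hierarchies. To our knowledge, sharp limits over dependence structures have not been obtained.

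The main contribution of this paper is the set of limits in Table 1. The intervals in Section 2 rest on classical Fréchet bounds. The constants in Section 3 require inequalities that use the whole hierarchy at once. For higher-order dependence, we combine these with polynomial approximation results of Linial and Nisan (1990), Beigel (1994) and others.

**Table 1.** Supremum of the win ratio with $Q$ components.

| What is known about the arms | Time-to-event components | General comparison rules |
|---|---|---|
| No component is improved | $Q$ | $2^Q-1$ |
| Every $k$ components have the same joint law, $k=o(\sqrt Q)$ | $\{1+o(1)\}Q/k^2$ | $\exp\{\Theta(Q/k^2)\}$ |
| No nested composite is improved | $\omega_Q\uparrow\sqrt5$ | |
| No component risk falls by more than a factor $r$ | $(Q+1)r-1$ | |
| The same, with a common copula | $1+(Q+1)(r-1)$ | |

## 2 Win statistics under unspecified dependence

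### 2.1 Restricted win estimands

Consider independent patients $i$ from the treatment arm ($a=1$) and $j$ from the control arm ($a=0$), with $Q\ge2$ outcomes in decreasing order of priority. Component $q$ yields a comparison $c_q=c_q(Y_{qi},Y_{qj})\in\{-1,0,1\}$, where $c_q(y,y')=-c_q(y',y)$. This allows ordinal outcomes, counts and equivalence margins. Let $\pi_t$ and $\pi_c$ be the probabilities that the first nonzero comparison is $1$ and $-1$, respectively. The win ratio, net benefit and win odds are
$$
\mathrm{WR}=\pi_t/\pi_c,\qquad \mathrm{NB}=\pi_t-\pi_c,\qquad \mathrm{WO}=(1+\mathrm{NB})/(1-\mathrm{NB}).
$$
We read $\mathrm{WR}\le K$ as $\pi_t\le K\pi_c$. For $K\ge1$ this implies $\mathrm{NB}\le(K-1)/(K+1)$ and $\mathrm{WO}\le K$, with equality throughout if $\mathrm{WR}=K$ and no pair is tied. Lower bounds follow by exchanging the arms.

The setting of Fang and Li (2026a) is described by the following condition.

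**(A1)** For every $q$, $Y_q=T_q\wedge\tau$ and $c_q(y,y')=\operatorname{sign}(y-y')$. The curves $F_{q,a}(t)=\Pr(T_q\le t\mid A=a)$ are continuous on $[0,\tau]$ and vanish at zero.

Under (A1), give each patient the score $R=(q-1)\tau+T_q$, where $q$ is the first component with an event before $\tau$, and $R=Q\tau$ if there is none. Almost surely, the patient with the larger score wins. Identify $(q,t)$ with the point $(q-1)\tau+t$ and put
$$
D_a(q,t)=1-\Pr(T_1>\tau,\dots,T_{q-1}>\tau,\ T_q>t\mid A=a).
$$
This is a continuous nondecreasing function on $[0,Q\tau]$, equal to the distribution function of $R$ below $Q\tau$. Define
$$
u=D_1(Q,\tau),\qquad v=D_0(Q,\tau),\qquad I=\int D_1\,dD_0 .
$$
Then $\pi_t=\int(1-D_1)\,dD_0$ and $\pi_c=\int(1-D_0)\,dD_1$. Integration by parts gives
$$
\pi_t=v-I,\qquad \pi_c=I+u(1-v). \tag{1}
$$

### 2.2 Sharp intervals from reported curves

Assume that some event has positive probability. For given component curves, define
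$$
D_a^-(q,t)=\max\{F_{1,a}(\tau),\dots,F_{q-1,a}(\tau),F_{q,a}(t)\},
$$
$$
D_a^+(q,t)=\min\Big\{1,\ \sum_{l<q}F_{l,a}(\tau)+F_{q,a}(t)\Big\}.
$$

**Theorem 2.1.** *Under (A1), $D_a^-\le D_a\le D_a^+$, and each bound is attained at all $(q,t)$ by a single copula. The values of $\mathrm{WR}$, $\mathrm{NB}$ or $\mathrm{WO}$ compatible with the component curves form an interval. Its lower and upper endpoints are obtained by evaluating (1) at $(D_1^+,D_0^-)$ and $(D_1^-,D_0^+)$, respectively.*

For death and hospitalization, trials commonly report a third curve, and death is terminal. Set $T_2=\infty$ if death occurs without hospitalization. Suppressing the arm, let $E(t)=\Pr(T_1\wedge T_2\le t)$. Then $O(t)=E(t)-F_1(t)$ is the probability of being alive after a hospitalization, and $B(t)=F_2(t)-O(t)$ is the probability of having died after one.

**Theorem 2.2.** *Given $F_1$, $F_2$ and $E$ in each arm, the conclusions of Theorem 2.1 hold with $D^\pm(1,t)=F_1(t)$ and*
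$$
D^-(2,t)=F_1(\tau)+\{F_2(t)-B(\tau)\}_+,\qquad
D^+(2,t)=F_1(\tau)+\min_{t\le s\le\tau}O(s).
$$

The three curves fix how many hospitalized patients die at each time, but leave open which ones. The two bounds correspond to the earliest and the most recently hospitalized patients dying first.

### 2.3 Conditional tie weighting under a working copula

Conditional tie weighting can reach these extremes when censoring is heavy.

**Proposition 2.3.** *Let $Q=2$, with no covariates and absolutely continuous curves. Suppose hospitalizations occur before a time $t_0<\tau$ and deaths after it. Independently of the outcomes, each patient is followed beyond $\tau$ with probability $g>0$ and is otherwise censored at $t_0$. Apply the estimator of Fang and Li (2026a) with the true censoring law, the true marginal curves and fixed working copulas $\mathcal C_a^w$. Its limit is the pair of win and loss probabilities under the copulas $g\,\mathcal C_a+(1-g)\,\mathcal C_a^w$, where $\mathcal C_a$ are the true copulas.*

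In the example of Section 1, a working independence copula therefore gives a limit tending to 1 as $g\to0$, although the true win ratio is 2. Conversely, using that example's copulas as working copulas gives a limit tending to 2 when the arms are identical. The proposition concerns fixed working copulas. Fitting a family may reduce the error.

## 3 Sharp limits on the win ratio

### 3.1 Time-to-event components

**Theorem 3.1.** *Assume (A1). Let $r\ge1$, and suppose $F_{q,0}(t)\le rF_{q,1}(t)$ for all $q$ and $t\le\tau$.*

*(a) For arbitrary copulas, $\mathrm{WR}\le(Q+1)r-1$.*

*(b) If the arms have the same copula, $\mathrm{WR}\le1+(Q+1)(r-1)$.*

*Both bounds are attained with $F_{q,0}=rF_{q,1}$ for every $q$, with no tied pairs, and with the first component a terminal event.*

Taking $r=1$ gives
$$
\mathrm{WR}\le Q,\qquad \mathrm{NB}\le\frac{Q-1}{Q+1}
$$
whenever no component is improved. Equality can hold when all component curves are identical between arms. Thus a win ratio alone proves a benefit on some component exactly when it exceeds $Q$. In that case, the infimum of the risk ratios $F_{q,1}(t)/F_{q,0}(t)$ is at most $(Q+1)/(\mathrm{WR}+1)$. A common copula lowers the threshold from $Q$ to 1. The theorem also applies if all marginal hazard ratios are at least $1/r$, since $1-(1-x)^{1/r}\ge x/r$.

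The constant $Q$ is approached within a standard model. Give all components the same curve in both arms, and use Gumbel copulas with parameters $\theta_1$ and $\theta_0$. As events become rare, (1) gives
$$
\mathrm{WR}\to Q^{1/\theta_0-1/\theta_1}.
$$
Placing the two values used by Fang and Li (2026a) in different arms, $\theta_0=1.25$ and $\theta_1=4$, gives 1.46 for $Q=2$.

In that model, treatment concentrates events in fewer patients, which a time-to-first-event analysis would detect. The next theorem excludes such a benefit. Define
$$
\omega_1=1,\qquad \omega_{q+1}=\frac{3\omega_q+5}{\omega_q+3}.
$$
The sequence is $1,\ 2,\ 11/5,\ 29/13,\dots$ and increases to $\sqrt5$.

**Theorem 3.2.** *Assume (A1), and suppose that for all $q$ and $t\le\tau$,*
$$
\Pr\Big(\min_{l\le q}T_l\le t\,\Big|\, A=1\Big)\ \ge\ \Pr\Big(\min_{l\le q}T_l\le t\,\Big|\, A=0\Big).
$$
*Then $\mathrm{WR}\le\omega_Q<\sqrt5$. Equality $\mathrm{WR}=\omega_Q$ is attained, with no tied pairs, by two progressive multistate processes in which the set of events experienced by time $t$ has the same distribution for every $t$.*

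In the attaining example, the arms agree in every component curve, every composite curve, every state occupation probability and every marginal transition rate. The win ratio is then determined by how the time of one event predicts later progression.

### 3.2 Ordinal components and equivalence margins

Call a component *unimproved* if $\mathrm E\,c_q\le0$. This holds in particular when its distribution is the same in both arms.

**Theorem 3.3.** *(a) For arbitrary comparison rules, if every component is unimproved, then $\mathrm{WR}\le2^Q-1$.*

*(b) If the first $m\ge1$ components satisfy (A1) with $F_{q,0}\le F_{q,1}$, and the remaining components are unimproved, then*
$$
\mathrm{WR}\le(m+1)2^{Q-m}-1.
$$

*Suppose each general component has three values that its rule strictly orders. Then neither constant can be reduced, even when every component has the same distribution in both arms.*

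For a hierarchy of death, hospitalization and a symptom score classified as worse, unchanged or better, the supremum is 5.

### 3.3 Higher-order dependence

One might hope that matching all pairwise copulas would nearly determine the win ratio. Let $K_{Q,k}$ be the supremum of $\mathrm{WR}$ under (A1) when every $k$ components have the same joint distribution in both arms. Let $K'_{Q,k}$ be the corresponding supremum over all comparison rules.

**Theorem 3.4.** *Put $\rho=\sqrt Q/k$. There is an absolute constant $C$ such that the following hold.*

*(a) If $\rho\ge1$, then $\rho^2-1\le K_{Q,k}\le\rho^2+3\rho+3$.*

*(b) We have $3^{\lfloor\rho^2/5\rfloor-1}\le K'_{Q,k}\le3^{1+C\rho^2}$. Three-level ordinal components suffice for the lower bound.*

*(c) If $\rho\to0$, then $K_{Q,k}\to1$ and $K'_{Q,k}\to1$.*

For long time-to-event hierarchies, matching all pairwise copulas therefore lowers the worst case only from $Q$ to about $Q/4$. In both settings, the transition occurs when $k$ is of order $\sqrt Q$.

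### 3.4 Censored and weighted win statistics

**Corollary 3.5.** *Suppose each patient has one censoring time, independent of the outcomes, whose law may depend on the arm. The upper bounds in Theorems 3.1, 3.2 and 3.4(a) also hold for the limit of the uncorrected win ratio, which treats unresolved comparisons as ties.*

Weighting the tiers cannot remove the effect of dependence without discarding all tiers but the first.

**Proposition 3.6.** *Let $h(x,y)$ be an antisymmetric pairwise score that depends only on $(x_1,y_1)$ whenever $x_1\ne y_1$, where the first component takes at least two values. Suppose its mean is zero for all finitely supported laws with the same component distributions in both arms. Then $h(x,y)=0$ whenever $x_1=y_1$.*

## 4 Illustration with HF-ACTION event rates

Take risks by $\tau$ of 0.16 for death and 0.64 for hospitalization, close to the proportions in HF-ACTION (O'Connor et al., 2009). Let both curves be identical between arms. The upper endpoint in Theorem 2.1 has $u=0.64$, $v=0.80$ and $I=0.2304$. Hence $\pi_t=0.5696$ and $\pi_c=0.3584$, and the win ratio can be anywhere from 0.63 to 1.59.

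Now suppose also that every death follows a hospitalization, and that all hospitalizations precede all deaths in follow-up time. The first-event curves then agree as well. Theorem 2.2 gives $u=v=0.64$ and $I=0.1408$ at the upper endpoint, so the range is 0.74 to 1.34. For comparison, the estimates in Fang and Li (2026a) lie between 1.03 and 1.13. These calculations use no patient-level data and do not suggest that the trial had extreme dependence.

## 5 Discussion

The win ratio is a well-defined function of the joint outcome distributions, and a change in dependence may be clinically meaningful. Our results quantify how much it can differ from what the component curves show. For death and hospitalization, a win ratio of at most 2 does not by itself establish an improvement in either component or in their composite. Reporting the interval of Theorem 2.1 or 2.2 shows how much of the conclusion the curves already imply.

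If a conclusion about individual components is required, one can use the additive score $\sum_q2^{-q}c_q$, a weighted score in the tradition of O'Brien (1984). Its sign agrees with the hierarchical verdict for every pair, and its mean depends only on the marginal distributions. In keeping with Proposition 3.6, lower tiers affect its magnitude even after a pair has been decided.

All our limits are worst cases. We have not determined the sharp constants for purely binary hierarchies or under exact proportional hazards with $r>1$. The constant in the exponent of Theorem 3.4(b) also remains open.

## Web Appendix A1. Proofs of the results in Section 2

Throughout, a copula is represented by uniform variables $U_q$, with $\{T_q\le t\}=\{U_q\le F_{q,a}(t)\}$ for $t\le\tau$.

*Proof of Theorem 2.1.* The quantity $D_a(q,t)$ is the probability of a union of events with probabilities $F_{1,a}(\tau),\dots,F_{q-1,a}(\tau),F_{q,a}(t)$. This gives both bounds.

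Let $U$ be uniform. Taking $U_q=U$ makes the events nested and attains $D_a^-$. Taking $U_q=U-\sum_{l<q}F_{l,a}(\tau)$ modulo 1 makes them consecutive arcs of a circle and attains $D_a^+$.

The probability $\pi_t=\Pr(R_i>R_j)$ increases, and $\pi_c$ decreases, when $R_i$ increases or $R_j$ decreases stochastically. This identifies the endpoints. Mixing the extreme laws within each arm preserves the curves and changes $(\pi_t,\pi_c)$ continuously, so all intermediate values occur. ∎

*Proof of Theorem 2.2.* Write $D(2,t)=F_1(\tau)+M(t)$, where $M(t)=\Pr(T_2\le t,T_1>\tau)$. At most $B(\tau)$ of the hospitalized mass dies by $\tau$, so $M(t)\ge\{F_2(t)-B(\tau)\}_+$. A patient counted in $M(t)$ is alive after a hospitalization at every $s\in[t,\tau]$, so $M(t)\le O(s)$.

Let $M^*$ be either bound and put $J=F_2-M^*$. Then $M^*$ is continuous and nondecreasing, $M^*(0)=0$, $J\ge B$ and $J(\tau)=B(\tau)$. The function $J$ is also nondecreasing. For the lower bound, $J=\min\{F_2,B(\tau)\}$. For the upper bound, take $t<t'$. Either $M^*(t)=M^*(t')$, or $M^*(t)=O(s)$ for some $s\in[t,t']$. In the second case,
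$$
M^*(t')-M^*(t)\le O(t')-O(s)\le F_2(t')-F_2(t).
$$

Now form four groups of patients:

- The first has hospitalization subdistribution $M^*$ and survives.
- The second has mass $B(\tau)$, with $T_2=J^{-1}(x)\le B^{-1}(x)=T_1$ for $x$ uniform on $(0,B(\tau))$.
- The third dies without hospitalization, with subdistribution $E-F_2$.
- The fourth has no event.

This law has the prescribed curves and $M=M^*$. The rest follows as for Theorem 2.1. ∎

*Proof of Proposition 2.3.* Let $\mathcal S_a(s,t)=\Pr(T_1>s,T_2>t\mid A=a)$ and $\mathcal H_a=-\partial_t\mathcal S_a$, and mark their working versions by $w$. For a hospitalization comparison resolved at $t<t_0$, the inverse censoring weights equal one. The estimator gives a censored winner the factor $\mathcal S^w_a(\tau,t)/\mathcal S^w_a(t_0,t)$, and a censored loser the factor $\mathcal H^w_a(\tau,t)/\mathcal H^w_a(t_0,t)$. A fully followed patient receives the indicator of survival to $\tau$.

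No death precedes $t_0$ and the marginal curves are correct, so the two denominators equal their true values. The mean of the hospitalization win kernel is therefore
$$
\int\{g\mathcal S_1+(1-g)\mathcal S_1^w\}(\tau,t)\ \{g\mathcal H_0+(1-g)\mathcal H_0^w\}(\tau,t)\,dt .
$$
This is the hospitalization win probability under the mixed copulas. The death kernel is unbiased, and its mean does not involve the copulas. Losses are symmetric. All kernels are bounded, so the law of large numbers for U-statistics completes the proof. ∎

## Web Appendix A2. Proof of Theorem 3.1

By (1), for any $\kappa$,
$$
(\kappa-1)\pi_c-\pi_t=\kappa I+(\kappa-1)u(1-v)-v.
$$
Consequently,
$$
\kappa I\ge v^2\ \text{ and }\ (\kappa-1)u\ge v\quad\Longrightarrow\quad \mathrm{WR}\le\kappa-1. \tag{2}
$$

**Lemma A.1.** *Let $0=x_0<\dots<x_N=Q\tau$ and $u_n=D_1(x_n)$. Suppose that $r\ge1$, $b\ge0$ and*
$$
D_0(x)\le rD_1(x)+b\sum_{1\le l<n}u_l\qquad\text{for }x\in[x_{n-1},x_n],\ 1\le n\le N.
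$$
*Then $\mathrm{WR}\le\kappa-1$, where $\kappa=2r+(N-1)b$.*

*Proof.* For $s>0$, the set $\{x:D_1(x)<s\}$ is an initial segment. At any point of it, every $u_l$ appearing in the hypothesis is below $s$. Its $dD_0$-measure is therefore at most
$$
rs+b\sum_{1\le l<N}u_l\,\mathrm I\{u_l<s\}.
$$
Integrating over $0<s<\lambda$ gives
$$
\lambda v-I\le\int(\lambda-D_1)_+\,dD_0\le\frac{r\lambda^2}2+b\sum_{1\le l<N}u_l(\lambda-u_l)_+\le\frac{\kappa\lambda^2}4 .
$$
Taking $\lambda=2v/\kappa$ yields $\kappa I\ge v^2$. The hypothesis at $x=Q\tau$ gives $v\le(\kappa-r)u\le(\kappa-1)u$. Now apply (2). ∎

*Upper bounds.* Take $x_q=q\tau$. Note that $F_{l,1}(\tau)\le u_l$ and $F_{q,1}(t)\le D_1(q,t)$. For (a), the union bound gives
$$
D_0(q,t)\le\sum_{l<q}F_{l,0}(\tau)+F_{q,0}(t)\le rD_1(q,t)+r\sum_{l<q}u_l .
$$
So the lemma applies with $b=r$.

For (b), generate both arms from the same $(U_1,\dots,U_Q)$. If the control union occurs and the treated union does not, some $U_l$ lies between its treated and control thresholds. Hence
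$$
\begin{aligned}
D_0(q,t)&\le D_1(q,t)+(r-1)\Big\{\sum_{l<q}F_{l,1}(\tau)+F_{q,1}(t)\Big\}\\
&\le rD_1(q,t)+(r-1)\sum_{l<q}u_l .
\end{aligned}
$$
So the lemma applies with $b=r-1$.

*Attainment.* In each case let $\kappa=2r+(Q-1)b$ and $s=1/\kappa$. Choose continuous curves with $F_{q,0}=rF_{q,1}$ and $F_{q,1}(\tau)=e_q$, where $e_q=s$ for $q<Q$ and $e_Q=2s$. Place the first component's events later than all others, so that it can be terminal. On level $q$, write $y=F_{q,1}(t)$.

For (a), use $D_1^-$ and $D_0^+$ from Theorem 2.1. Then $D_1=y$ on the first level, $D_1=\max(s,y)$ on later levels, and $dD_0=r\,dy$ throughout. Thus $v=1$ and
$$
I=rs^2\{\tfrac12+(Q-2)+\tfrac52\}=\kappa s^2=s.
$$

For (b), partition the probability space into sets $E_0,E_1,\dots,E_Q$ of probabilities $s$ and $re_q-s$, for $1\le q\le Q$. These sum to $\kappa s=1$. On $E_0$, let all $U_q$ equal one uniform variable on $(0,s)$. On $E_q$, let $U_q$ be uniform on $(s,re_q)$. Outside $E_0\cup E_q$, let $U_q$ be uniform on $(re_q,1)$. Each $U_q$ is uniform, so this defines a copula.

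With this copula in both arms, $D_1$ is as before. Also, $dD_0=r\,dy$ on the first level and $dD_0=r\,\mathrm I\{ry>s\}\,dy$ on later levels. Thus $v=1$ and
$$
I=\tfrac12rs^2+(Q-1)(r-1)s^2+\tfrac32rs^2=\kappa s^2=s.
$$

In both cases, (1) gives $\pi_c=1/\kappa$ and $\pi_t=1-1/\kappa$. ∎

## Web Appendix A3. Proof of Theorem 3.2

Let $N_a(q,t)=\Pr(\min_{l\le q}T_l\le t\mid A=a)$. Put $v_0=0$, $v_q=D_0(q,\tau)$ and $d_q=v_q-v_{q-1}$. Since $D_a(q,\tau)=N_a(q,\tau)$, the hypothesis gives $u\ge v$ and $D_1(q,t)\ge v_{q-1}$. It also gives
$$
D_1(q,t)\ge N_1(q,t)\ge N_0(q,t)\ge D_0(q,t)-v_{q-1}.
$$
The contribution of level $q$ to $I$ is therefore at least
$$
\int_0^{d_q}\max(v_{q-1},y)\,dy=v_{q-1}d_q+\tfrac12(d_q-v_{q-1})_+^2 . \tag{3}
$$

Set $\gamma_q=1/(1+\omega_q)$. We show by induction that the first $q$ levels contribute at least $\gamma_qv_q^2$. For $q=1$ this is (3). For the induction step we may assume $v_q>0$. Write $\gamma=\gamma_{q-1}$ and $s=v_{q-1}/v_q$. The contribution is at least $v_q^2\phi(s)$, where
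$$
\phi(s)=\gamma s^2+s(1-s)+\tfrac12(1-2s)_+^2 .
$$
On $[0,\frac12]$ we have $\phi(s)=\frac12-s+(1+\gamma)s^2$. Its minimum occurs at $s_q=1/\{2(1+\gamma)\}$ and equals
$$
\frac{1+2\gamma}{4(1+\gamma)}=\gamma_q .
$$
On $[\frac12,1]$ the function is concave, and $\phi(1)=\gamma_{q-1}\ge\gamma_q$. This proves the claim. Hence $I\ge\gamma_Qv^2$, and (2) applies with $\kappa=1+\omega_Q\ge2$.

*Attainment.* Take $v_Q=1$ and $v_{q-1}=s_qv_q$ for $q\ge2$. Choose disjoint time windows $J_Q<\dots<J_1$ in $(0,\tau)$. In both arms, give each patient a level $V$ with $\Pr(V\le q)=v_q$. The patient experiences exactly the events $q\ge V$, with event $q$ occurring in $J_q$. Given $V$, draw these times independently as follows.

- In both arms, $T_1$ is uniform on $J_1$.
- Under treatment, for $q\ge2$, $T_q$ is uniform on the first fraction $s_q$ of $J_q$ if $V<q$, and on the remainder if $V=q$.
- Under control, use the last fraction $s_q$ in place of the first.

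In both arms, $T_q$ is uniform on $J_q$ given $V\le q$. At a time $t\in J_q$, a patient with $V>q$ has experienced the events $\{V,\dots,Q\}$. A patient with $V\le q$ has experienced $\{q+1,\dots,Q\}$, together with event $q$ if $T_q\le t$. The state distributions therefore agree at all times.

Let $y$ be $v_q$ times the fraction of $J_q$ elapsed by $t$. Then $D_1(q,t)=\max(v_{q-1},y)$ and $D_0(q,t)=v_{q-1}+\min(y,d_q)$. So level $q$ contributes exactly (3), and every induction step is an equality. Thus $v=1$, $I=\gamma_Q$ and $\mathrm{WR}=\omega_Q$. ∎

## Web Appendix A4. Proof of Theorem 3.3

Let $W_q$ and $L_q$ be the win and loss probabilities using only the first $q$ components, with $W_0=L_0=0$. Let $\mathcal R$ be the event that a pair is decided before component $q$. If $\mathrm E\,c_q\le0$, then
$$
(W_q-W_{q-1})-(L_q-L_{q-1})=\mathrm E\,c_q-\mathrm E(c_q;\mathcal R)\le W_{q-1}+L_{q-1}.
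$$
Hence $W_q\le2W_{q-1}+L_q$. In particular, $W_{q-1}\le KL_{q-1}$ implies $W_q\le(2K+1)L_q$. Starting from $W_1\le L_1$ proves (a). Starting from $W_m\le mL_m$, which follows from Theorem 3.1, proves (b).

For sharpness, call a patient *typical* if no event occurs and every general component takes its middle value. Let $\varepsilon$ be small. Under treatment, let mass $\varepsilon$ experience all of the first $m$ events. Under control, let $m$ disjoint groups of mass $\varepsilon$ each experience one of them, a different event for each group. Event times are independent and uniform. For (a), take $m=1$ and use the worse value of the first component as its event.

Suppose the treated and control masses that have so far departed from the typical pattern are $\alpha$ and $\beta$. On the next component, give those treated patients the worse value and those control patients the better value. Give the better value to a new treated group of mass $\beta$, and the worse value to a new control group of mass $\alpha$. Everyone else receives the middle value. The component has the same distribution in both arms, and the total atypical mass doubles.

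The final atypical mass is $(m+1)2^{Q-m}\varepsilon$. Pairs of atypical patients have probability $O(\varepsilon^2)$. A pair with exactly one atypical member is a treatment win, unless that member belongs to the original treated group. Therefore
$$
\pi_c=\varepsilon+O(\varepsilon^2),\qquad \pi_t=\{(m+1)2^{Q-m}-1\}\varepsilon+O(\varepsilon^2).
$$
Letting $\varepsilon\to0$ completes the proof. ∎

## Web Appendix A5. Proof of Theorem 3.4

For $x\in\{-1,0,1\}^m$, let $\sigma(x)$ be its first nonzero entry, with $\sigma(0)=0$. A function has *order at most $k$* if it is a sum of functions of at most $k$ coordinates. We use three known facts.

**Fact 1** (Linial and Nisan, 1990). If two families of $m$ events have equal probabilities for all corresponding intersections of at most $k$ events, their union probabilities differ by a factor of at most
$$
\coth^2\{k\operatorname{artanh}(m^{-1/2})\}\le1+m/k^2 .
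$$

**Fact 2** (see Nisan and Szegedy, 1994). Let $g$ be a polynomial of degree at most $k$, and let $m\ge k^2$. If $g(0),\dots,g(m)$ lie in an interval of length $\Lambda$, then
$$
\Lambda\ge|g(1)-g(0)|\,(m/k^2-1).
$$
Indeed, $M=\max_{[0,m]}|g'|$ is at least $|g(1)-g(0)|$, and the Markov brothers' inequality gives $M\le k^2(\Lambda+M)/m$.

**Fact 3** (Dürr and Høyer, 1996; Beals et al., 2001). There is an absolute constant $C_0$ such that, for $0<\eta\le1/3$, some function $p$ of order at most $C_0\sqrt m\log(1/\eta)$ satisfies $|p-\sigma|\le\eta$ on $\{-1,0,1\}^m$. The first reference, with repetition, finds the first nonzero entry with error probability $\eta/2$ using $O(\sqrt m\log(1/\eta))$ quantum queries. By the second, the expected output of an algorithm with $T$ queries has degree at most $2T$.

*Upper bound in (a).* Divide the hierarchy into $N=\lceil\rho\rceil$ consecutive blocks of size at most $m=\lceil Q/N\rceil$, with endpoints $x_n$. For $(q,t)$ in block $n$, the union defining $D_0(q,t)$ splits into one union for each block up to $n$. By Fact 1, each has control probability at most $1+m/k^2$ times its treated probability. That treated probability is at most $D_1(x_l)$ for a block $l<n$, and at most $D_1(q,t)$ for block $n$. Lemma A.1 applies with $r=b=1+m/k^2$ and gives
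$$
\mathrm{WR}\le(N+1)(2+\rho^2/N)-1\le\rho^2+3\rho+3 .
$$

*Upper bounds in (b) and (c).* The use of blocks follows the approximation of decision lists by Klivans and Servedio (2006). On any $k$ components, the two patients' outcomes are independent and identically distributed, so the vector of their comparisons is symmetric in law. Every odd function of $(c_1,\dots,c_Q)$ of order at most $k$ therefore has mean zero. We may take $p$ in Fact 3 to be odd, by replacing it with $\{p(x)-p(-x)\}/2$. In particular, $p(0)=0$.

For (c), use one block and $\eta=\exp\{-1/(C_0\rho)\}$. Then $(1-\eta)\pi_t\le(1+\eta)\pi_c$, and $\eta\to0$ as $\rho\to0$. Both suprema are at least one, which proves (c).

For (b), use $\eta=1/3$ and blocks of size $\max\{1,\lfloor k^2/(C_0\log3)^2\rfloor\}$, taking $p(x)=x$ for a block of size one. There are $N\le1+C\rho^2$ blocks. Let $w_n$ and $l_n$ be the probabilities of a win and a loss decided in block $n$, and let $\Sigma_n=\sum_{l\le n}(w_l+l_l)$. Since the function $p$ for block $n$ has mean zero and $|p|\le4/3$,
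$$
\tfrac23w_n-\tfrac43l_n\le\mathrm E(p;\text{ tied before block }n)\le\tfrac43\Sigma_{n-1}.
$$
Thus $\Sigma_n\le3\Sigma_{n-1}+3l_n$, and $\pi_t+\pi_c=\Sigma_N\le3^N\pi_c$.

*Lower bounds.* Let $\mathcal X=\{-1,0\}^Q$ for (a) and $\mathcal X=\{-1,0,1\}^Q$ for (b). Let $\mathcal P$ be the space of functions on $\mathcal X$ of order at most $k$ that vanish at 0. Let $K^*$ be the least $K$ for which some $p\in\mathcal P$ satisfies
$$
1\le\sigma(x)p(x)\le K\qquad\text{for all }x\ne0 . \tag{4}
$$
This linear program is feasible, as $p(x)=\sum_q2^{Q-q}x_q$ shows. By duality, there are nonnegative weights $\alpha,\beta$ on $\mathcal X\setminus\{0\}$ with
$$
\sum\alpha=K^*,\qquad\sum\beta=1,\qquad\sum(\alpha-\beta)\sigma p=0\quad\text{for all }p\in\mathcal P .
$$

Give the treatment arm masses $\varepsilon\alpha$ where $\sigma=1$ and $\varepsilon\beta$ where $\sigma=-1$. Give the control arm masses $\varepsilon\beta$ where $\sigma=1$ and $\varepsilon\alpha$ where $\sigma=-1$. Put the remaining mass at 0. By the last identity, every $k$ components have the same joint law in both arms. For (a), replace each $-1$ by an independent uniform event time and each 0 by no event, which preserves that property. Then $\pi_t=K^*\varepsilon+O(\varepsilon^2)$ and $\pi_c=\varepsilon+O(\varepsilon^2)$. The relevant supremum is therefore at least $K^*$.

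It remains to bound $K^*$. Let $p$ satisfy (4) with $K=K^*$. Fix the coordinates outside a block, and average $p$ over all patterns having $j$ entries of one given sign in the block and zeros in the rest of it. The average is a polynomial in $j$ of degree at most $k$.

For (a), take the block to be the whole hierarchy and average $-p$. The resulting polynomial vanishes at 0 and lies in $[1,K^*]$ at $1,\dots,Q$. Fact 2 gives $K^*\ge\rho^2-1$.

For (b), we follow the argument of Beigel (1994). Take $\lfloor\rho^2/5\rfloor$ disjoint consecutive blocks of size $5k^2$; if there are none, the bound is trivial. Work upward from the lowest priority block, where any nonzero pattern has $|p|\ge1$. Suppose $z$ is supported below the current block and $|p(z)|=M\ge1$. By symmetry, assume $p(z)=M$.

Keep $z$ fixed and place $j$ entries equal to $-1$ in the current block. The average satisfies $g(0)=M$, and $g(j)<0$ for $j\ge1$ by (4). Fact 2 shows that these values span an interval of length at least $4M$. Some new pattern therefore has $|p|\ge3M$. Repeating this for each block gives $K^*\ge3^{\lfloor\rho^2/5\rfloor-1}$. ∎

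## Web Appendix A6. Proofs of Corollary 3.5 and Proposition 3.6

*Proof of Corollary 3.5.* Given the two censoring times, the uncorrected comparison is almost surely the restricted comparison at horizon $C_i\wedge C_j\wedge\tau$. The hypotheses of each theorem hold at every shorter horizon. Averaging the inequality $\pi_t\le K\pi_c$ over the censoring times proves the result. ∎

*Proof of Proposition 3.6.* Write $y=(y_1,b)$ and $x=(y_1,a)$, and choose $z\ne y_1$. Let the treated law put mass $\varepsilon$ on each of $x$ and $(z,b)$. Let the control law put mass $\varepsilon$ on $(z,a)$. Both laws put their remaining mass on $y$. Their component distributions agree, so the coefficient of $\varepsilon$ in the mean score vanishes:
$$
h(x,y)+h\{(z,b),y\}-h\{(z,a),y\}=0 .
$$
The last two terms cancel because $z\ne y_1$. Hence $h(x,y)=0$. ∎
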